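# Non-convergence of stochastic approximation algorithms for typical samples: the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

We study the stochastic approximation (SA) algorithm that solves $d$ estimating equations of gradient type by resampling the data, with gain $n^{-\kappa}$, $1/2<\kappa<1$. For $d\ge2$ and every positive $\alpha$ below
$$\alpha_*=\min\Big\{\frac{d-1}{d+1},\ \frac{1-\kappa}{3\kappa-1}\Big\},$$
we construct a single locally $\alpha$-Hölder estimating function for which the algorithm fails on every sample in the unit ball whose covariance satisfies fixed bounds on non-degeneracy and anisotropy. Started in a fixed ball with a small initial gain, the iterates have limit points that are not roots, with probability close to one. The exponent is critical: for $\alpha>\alpha_*$, under a small-ball condition on the data, bounded runs approach the roots almost surely for almost every sample.

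*Keywords and Phrases:* stochastic approximation algorithm, estimating equations, Sard's theorem, Hölder continuity, ratchet.

## 1 Introduction

Let $(X_1,\ldots,X_N)$ be a sample, and let a parameter $\theta\in\mathbb R^d$ be estimated by a root of
$$h(\theta)=\frac1N\sum_{i=1}^NH(\theta,X_i),\tag{1}$$
where $h=-\nabla v$ for an objective function $v$. The SA algorithm of Robbins and Monro (1951) searches for the set of roots $E_*$ using one resampled observation per step. Zhang and Liang (2008) asked how far the usual local Lipschitz condition for its convergence can be weakened. Their Theorem 1 asserts, in particular, that continuity is enough.

Two kinds of sufficient conditions are established. If $h$ is locally $\alpha$-Hölder, bounded runs approach $E_*$ when the gains satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^{1+\alpha}<\infty$ (Patel, Zhang and Tian, 2022; see also Lei *et al.*, 2020). Alternatively, one assumes the weak Sard condition that $v(E_*)$ has empty interior (Chen, 2002; Davis *et al.*, 2020). This holds for $v\in C^{d-1,1}$ (Bates, 1993), but not for all $v\in C^1$ (Whitney, 1935).

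In the negative direction, Daniilidis and Drusvyatskiy (2020) and Ríos-Zertuche (2022) constructed non-smooth Lipschitz functions with deterministic subgradient sequences that have non-stationary limit points. The latter example, a Whitney arc closed into a loop, is the closest to ours. Each of these examples concerns one carefully chosen objective. In (1), however, $H$ is fixed before the data are drawn, and the objective is random. Since a random linear term removes all degenerate critical points of a $C^2$ function, one might expect such failures to be confined to a null set of samples.

In this note, we show that this expectation is false below the exponent $\alpha_*$ and true above it. The main result is the lower bound: one estimating function defeats the algorithm on an open set of samples, simultaneously for all $N>d$, with standard gains and ordinary resampling noise. In the plane, with $1/2<\kappa\le2/3$, the critical exponent is $1/3$. It follows that Theorem 1 of Zhang and Liang (2008) needs a further hypothesis, even if a null set of samples is discarded.

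Section 2 fixes the algorithm. Section 3 states the two theorems and proves the positive one. The example is built in section 4 and analysed in section 5. Section 6 gives applications, and section 7 lists the remaining questions.

## 2 A stochastic approximation algorithm with resampled data

Given the sample, let $Z_n$ be independent and uniformly distributed on $X_1,\ldots,X_N$. The algorithm is
$$\theta_{n+1}=\theta_n+\gamma_nH(\theta_n,Z_{n+1}),\qquad\gamma_n=n^{-\kappa},\quad n\ge n_0,\tag{2}$$
with $1/2<\kappa\le1$. We write $\bar X$ for the sample mean, $S=N^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^{\mathsf T}$ for the sample covariance, and $e_1,\ldots,e_d$ for the coordinate vectors.

We use the following case of Theorem 3.2 of Davis *et al.* (2020), with $e^v$ as the Lyapunov function.

**(D)** Suppose that $v\in C^1$ and that $v(E_*)$ has empty interior. If a sequence satisfying (2) is bounded and $\sum\gamma_n\{H(\theta_n,Z_{n+1})-h(\theta_n)\}$ converges, then all its limit points lie in $E_*$.

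When $H$ is locally bounded in $\theta$, this martingale series converges almost surely on the event that the iterates are bounded.

## 3 Convergence and non-convergence theorems for the SA algorithm

We consider two conditions.

**C1.** $H$ is measurable and locally bounded in $\theta$. For every sample, $h=-\nabla v$ and $h$ is locally $\alpha$-Hölder, where $0<\alpha\le1$.

**C2.** The sample is random, and for each compact set there is a constant $C$ such that $P(\|h(\theta)\|\le t)\le Ct^d$ for all $\theta$ in that set and all $t>0$.

The basic example is
$$H(\theta,x)=x-\nabla V(\theta),\qquad v(\theta)=V(\theta)-\bar X\cdot\theta.\tag{3}$$
It satisfies C2 for every $N$ if the $X_i$ are independent with a bounded density, because $\bar X$ then has a bounded density.

**THEOREM 1.** *Assume C1. Then $d(\theta_n,E_*)\to0$ almost surely on $\{\sup_n\|\theta_n\|<\infty\}$*

*(i) for almost every sample, if C2 holds and $\alpha>(d-1)/(d+1)$;*

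*(ii) for every sample, if $\alpha>(1-\kappa)/(3\kappa-1)$.*

*Proof.* (i) We use a covering argument of the kind in Norton (1986). Fix an integer $L$ and a unit lattice cube, and divide the cube into cubes of side $r=2^{-j}$. Let $N_r$ count those at whose centre $\|h\|\le Lr^\alpha$. By C2,
$$E(r^{1+\alpha}N_r)\le Cr^{(d+1)\alpha-(d-1)},$$
which is summable in $j$. Thus, almost surely, $r^{1+\alpha}N_r\to0$ for all $L$ and all lattice cubes. For a given sample and large $L$, every small cube meeting $E_*$ is counted, and $v$ oscillates by $O(r^{1+\alpha})$ on it. Hence $v(E_*)$ is a null set, and (D) applies.

(ii) Let $v_r$ be a standard mollification of $v$ at scale $r$. On compact sets,
$$\|\nabla v_r-\nabla v\|\le Cr^\alpha,\quad\|\nabla^2v_r\|\le Cr^{\alpha-1},\quad|v_r-v_{r'}|\le C|r-r'|.$$
Put $r_n=\gamma_n^{1/(1+\alpha)}$. Until the iterates leave a given ball, Taylor's formula bounds the conditional expectation of $v_{r_{n+1}}(\theta_{n+1})-v_{r_n}(\theta_n)$ by
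$$-\tfrac12\gamma_n\|h(\theta_n)\|^2+C\gamma_n^{(1+3\alpha)/(1+\alpha)}+C(r_n-r_{n+1}).$$
The last two terms are summable. So $\sum\gamma_n\|h(\theta_n)\|^2<\infty$ almost surely on bounded runs. On such a run the steps are $O(\gamma_n)$. By uniform continuity, each time that $\|h(\theta_n)\|\ge\epsilon$ starts a block of terms whose sum exceeds a positive constant. Therefore $h(\theta_n)\to0$. □

Our main result shows that both bounds are attained by one example.

**THEOREM 2.** *Let $d\ge2$, $1/2<\kappa<1$, $0<\alpha<\alpha_*$ and $c_0>0$. There are a function $V$, a closed ball $B$ of radius $\delta>0$ and an integer $n_1$ with the following properties. The gradient of $V$ is locally $\alpha$-Hölder, and $V(\theta)=\|\theta\|^2/2$ outside a compact set. For $H$ as in (3), every $N$, and every sample with*
$$\max_i\|X_i\|\le1,\qquad S\succeq c_0I,\qquad S_{11}-S_{22}\ge c_0,\tag{4}$$
*we have $d(B,E_*)\ge\delta$ and, whenever $n_0\ge n_1$ and $\theta_{n_0}\in B$,*
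$$P(\theta_n\in B\text{ infinitely often})\ge1-1/n_0.$$

Because $V$ is quadratic at infinity, $E_*$ is non-empty and compact, and all runs are bounded. The next two sections prove Theorem 2.

## 4 Construction of the estimating function

As in Whitney (1935), we use nested cells joined by arcs, with the exit of each cell higher than its entrance. Since $\bar X$ is unknown, each cell contains switches that read its next digits and send the iterate through a chain of smaller cells adapted to those digits. A further switch ends this recursion when the noise becomes appreciable on the scale of the cell. It diverts the iterate to a rippled slope, which anisotropic noise drives it up.

Transport of this kind is known as a ratchet (Reimann, 2002). Chaudhari and Soatto (2018) discuss the currents that anisotropic noise produces in stochastic gradient descent.

### 4.1 The pattern of one cell

Fix $\beta\in(\alpha,\alpha_*)$. For $q$ a power of 2, put
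$$\rho=q^{-1/\beta},\qquad J=(2q)^d,\qquad M=\lceil2q/\rho\rceil\le3q/\rho.$$
Since $\beta<(d-1)/(d+1)$, we have $JM\rho^d=O(q^{d+1-(d-1)/\beta})\to0$ as $q\to\infty$. We fix $q$ so large that $\rho\le1/4$, that a ball of radius $1/2$ contains $JM$ disjoint closed balls of radius $2\rho$, and that
$$\kappa\log(3q^2)<(1-\kappa)\log(q/\rho).\tag{5}$$
The last requirement can be met because $\beta<(1-\kappa)/(3\kappa-1)$.

Let $R$ and $\Lambda$ be large numbers. Let $F(u)$ be a smooth function of $u_1$ alone, with slope $-1$ for $|u_1|\ge R/2$ and with $F(2Re_1)-F(-2Re_1)=\Lambda$.

We use four kinds of *pieces*, each with a potential defined on a neighbourhood of it. In a piece, $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ denotes $u$ after a translation and a permutation of coordinates. Put $Y=(y,z)$ and $\Gamma(Y)=\sum_i|Y_i|^{1+\beta}$. Fix a smooth non-zero $\psi\ge0$ supported in $(1/4,3/4)$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 for $x\le-2$ and to 1 for $x\ge-1$.

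- A *funnel* is $[0,1]\times[-w,w]^{d-1}$ with potential $-x+\psi(x)\Gamma(Y)$. Its entrances are interior points of the face $x=0$, and its exit is $(1,0)$.
- A *switch* is $[-5,1]\times[-w,w]^{d-1}$ with potential
$$x^2/2+\psi(x+5)\Gamma(Y)+\chi(x)(\|z\|^2-y^2)/2.$$
Its entrance is $(-5,0)$. Its positive and negative exits are $(0,\pm w,0)$.
- A *belt* is $[0,3]\times[-1,1]^{d-1}$, with $x$ along $e_1$. Its potential is a smooth $G(x)$ with $G'=-1$ outside $[1,2]$ and $G(3)-G(0)=2\Lambda$. Its entrance is $(0,0)$ and its exit is $(3,0)$.
- A *slot* is a closed ball with centre $s$ and radius $2\rho R$, with potential $(\rho/q)F((u-s)/\rho)$. Its entrance is $s-2\rho Re_1$ and its exit is $s+2\rho Re_1$.

Choose $w$ so small that the negative gradient flow has $1/2\le\dot x\le6$ in a funnel and in the part $x\le-1$ of a switch, and that
$$7w^{1-\beta}<(1-\beta^2)\int\psi.\tag{6}$$
Where the term containing $\psi$ acts, $|Y_i|^{1-\beta}$ decreases at rate $(1-\beta^2)\psi$ until it vanishes. Hence every solution crossing that zone leaves it exactly on the axis $Y=0$.

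The pieces are connected as follows.

1. The point $-Re_1$ leads to a switch called the *thermometer*. Its positive exit leads to a belt.
2. Its negative exit leads to a binary tree of switches, called *comparators*. This is the tree of a bisection search that locates a point of $[-1,1]^d$ in one of the $J$ subcubes of side $1/q$, whose centres we call $a_1,\ldots,a_J$. Each comparator has a tested coordinate, which is its $y$, and a threshold $t$. Its positive exit corresponds to values above $t$.
3. The $j$th leaf leads through $M$ slots in succession. These form *lane* $j$.
4. The $J$ lanes and the belt lead to distinct entrances of a last funnel, whose exit leads to $Re_1$.
5. Outside the ball $\|u\|\le2R$, a return connection leads from $2Re_1$ to $-2Re_1$.

Every connection not listed in item 4 is interrupted by a funnel of its own. We place the slots disjointly in $\|u\|\le R/2$. For large $R$, the other pieces of items 1–4 fit disjointly in $R/2<\|u\|<R$.

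**LEMMA 1.** *For large $\Lambda$, the connections can be drawn as disjoint arcs, and there is a compactly supported $U\in C^{1,\beta}$ such that:*

- *$U=F$ near the shell $R\le\|u\|\le2R$;*
- *near each piece, $U$ is its potential plus a constant;*
- *each arc is an orbit of $\dot u=-\nabla U(u)$, and $U$ is smooth near it.*

*Proof.* We take smooth arcs that meet the pieces and the shell only at their ends, where they are straight and normal to the boundary. This presents no difficulty for $d\ge3$. For $d=2$, first draw all inner arcs except those entering the last funnel. Each joins two different components of the figure already drawn, so the free region stays connected. It ends as a topological disc, on whose boundary the $J+1$ free exits are followed by the $J+1$ entrances of the last funnel. Join these by nested arcs.

Next choose the additive constants so that every inner arc descends by 1, except those entering the last funnel. The belt rises by $2\Lambda$, and the slots of a lane rise by $M\rho\Lambda/q\ge2\Lambda$ in total. On the other hand, $F(Re_1)-F(-Re_1)=\Lambda+2R$. So the remaining inner arcs descend by at least $\Lambda-C$, with $C$ independent of $\Lambda$. The return connection descends by $\Lambda$ in total. Thus all arcs can be made to descend.

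Along an arc choose a smooth function $f$ with negative derivative that agrees with the prescribed potentials near the ends. Compose it with the nearest-point projection onto the arc. Near the ends, this function and the prescribed potentials have the same values and gradients on the arc. Gluing them by a partition of unity therefore preserves the gradient on the arc. A cutoff extends the result to $\mathbb R^d$. □

### 4.2 The nested cells

Let $0<\eta<\mu<1$ be small, let $k_0$ be large, and put
$$\ell_k=\exp(-\sqrt{k+k_0}),\qquad U_k=U+\eta A+\mu T_k+P_k,\qquad k\ge0.$$
The three perturbations are smooth and are defined as follows.

The function $A$ equals $ty$ near a comparator with threshold $t$, and $a_j\cdot u$ near each slot of lane $j$. It vanishes near the thermometer and the belt.

The function $T_k$ is
$$-\varphi(x)y+2\ell_k\zeta(x)\cos(y/\ell_k)$$
in the coordinates of the thermometer, multiplied by a fixed cutoff that equals 1 near the thermometer and 0 near all other pieces. Here $\varphi$ and $\zeta$ are supported in $(-4,-2)$, with $|\varphi|\le1$ and $0\le\zeta\le1$. We require that $\zeta=1$ near a closed interval $I$ and that, for some $m>0$,
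$$\int_I\frac{\varphi\,dx}{|x|}=2m,\qquad\int_{I^c}\frac{\varphi\,dx}{|x|}=-m,\qquad\int_{I^c}\frac{\zeta\,dx}{|x|}\le\frac m4.\tag{7}$$
Note that $\nabla T_k$ is bounded uniformly in $k$ and $k_0$.

The ripple is $P_k(u)=\ell_k^8\,\omega(u)\,g(u/\ell_k^{25})$, where
$$g(u)=\sum_{j=1}^3\sin(r_j\cdot u),\qquad r_1=e_1+e_2,\quad r_2=e_1-e_2,\quad r_3=-2e_1.$$
The cutoff $\omega$ takes values in $[0,1]$, is supported in the interior of the belt, and equals 1 on $[1,2]\times\{\|Y\|\le1/2\}$.

We take all these supports inside $\|u\|<R$. Define $W_k=U_k-F$ on $\|u\|\le R$ and $W_k=0$ elsewhere. There is a closed ball $K$ about 0, of radius less than $R$, that contains all inner pieces and the support of every $W_k$.

The *cell* of level 0 has centre 0. A cell of level $k$ with centre $p$ is the ball of radius $\rho^kR$ about $p$. Its *children* are the cells of level $k+1$ with centres $p+\rho^ks$, where $s$ runs over the centres of the slots. Set
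$$V(\theta)=\frac1\eta\Big\{U_0(\theta)+\sum_{k\ge1}\sum_p(\rho/q)^k\,W_k\big((\theta-p)/\rho^k\big)\Big\}+V_\infty(\theta).\tag{8}$$
The inner sum is over the centres of level $k$. The function $V_\infty$ is smooth, vanishes within distance 2 of a ball containing the support of $U$, and equals $\|\theta\|^2/2$ outside a larger ball.

The $C^{1,\alpha}$ norm of $W_k$ is $O(\ell_k^{-42})$, and the cells of one level are disjoint. Hence level $k$ contributes
$$O(q^{-k}\rho^{-\alpha k}\ell_k^{-42})=O(\rho^{(\beta-\alpha)k}\ell_k^{-42})$$
to the $C^{1,\alpha}$ norm of the series. This is summable, so $V$ has the required regularity.

Attach a vector $b$ to each cell by taking $b=\bar X$ at level 0 and passing to $q(b-a_j)$ in a child in lane $j$. Call the cell *matched* if $b\in[-1,1]^d$.

In a slot of lane $j$ we have $\nabla U_k(s+\rho u)=\eta a_j+q^{-1}\nabla F(u)$. By induction on $k$, the algorithm in the coordinates $\theta=p+\rho^ku$ of a cell of level $k$ is therefore
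$$u_{i+1}=u_i+\Delta_i\{\eta b-\nabla U_k(u_i)\}+(\Delta_i\tau_i)^{1/2}\xi_{i+1},\tag{9}$$
where
$$\xi_i=Z_i-\bar X,\qquad\Delta_i=\frac{\gamma_i}{\eta(q\rho)^k},\qquad\tau_i=\eta\gamma_i(q/\rho)^k.\tag{10}$$
Equation (9) is valid while $u_i$ avoids the sets $s+\rho K$ and stays in $\|u\|\le2R$. At level 0, the latter ball may be replaced by the region where $V_\infty=0$.

We call sums of the $\Delta_i$ *local time*, and $\tau_i$ the *temperature*. The $\xi_i$ are independent and centred, with covariance $S$ and norm at most 2.

## 5 Behaviour of the iterates

The remaining constants are chosen in the order $\delta$, $\mu$, $\eta$, $k_0$, $n_1$. Each is taken sufficiently small or large given its predecessors. All estimates are uniform over the samples satisfying (4).

### 5.1 Roads and noise

An *$\epsilon$-path* of a field $f$ is a sequence $u_i$, with time steps $0<\Delta_i\le\epsilon$, such that
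$$\Big\|u_j-u_i-\sum_{l=i}^{j-1}\Delta_lf(u_l)\Big\|\le\epsilon\qquad\text{whenever }\sum_{l=i}^{j-1}\Delta_l\le1.$$
For bounded continuous $f$, the Arzelà–Ascoli theorem gives the usual *tracking principle*. As $\epsilon\to0$, every $\epsilon$-path starting in a given compact set is uniformly close, on a given bounded time interval, to some solution of $\dot u=f(u)$ starting in that set. This holds uniformly over compact families of fields.

Following the flow of $-\nabla U$, we divide the connections into finitely many *roads*. A road starts at $\pm Re_1$, at an exit of a switch or the belt, or at a point $s+\rho Re_1$. It ends at the next point that is $\pm Re_1$, an entrance of a switch or the belt, or a point $s-\rho Re_1$. Every road crosses a funnel and avoids the compact set
$$\mathcal K=\operatorname{supp}\omega\ \cup\ \bigcup_s(s+\rho K).$$

We take $\delta<\min(w,1/2)$ so small that the formulas prescribed near a piece hold within distance $2\delta$ of it. We also require that the ball of radius $2\delta$ about $-Re_1$ misses $K$. Put $\delta'=\rho\delta$.

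**LEMMA 2.** *For small $\delta$, there are $T$ and $\epsilon_0>0$ such that the following hold for $\epsilon_0$-paths of $-\nabla U$.*

*(a) A path starting within $\delta$ of the start of a road comes within $\delta'$ of its end by time $T$. Until then it avoids $\mathcal K$ and stays within distance 1 of the road or its funnel.*

*(b) A path starting within $\delta'$ of the entrance of a switch stays within $\delta$ of the switch until $|y|\ge w$. From time $T$ until that moment, it has $x\ge-1$. At that moment, if it occurs, it is within $\delta$ of an exit.*

*Proof.* (a) By continuous dependence, solutions starting near the start of the road follow it into the funnel. By (6), they leave the funnel exactly at its exit, and then coincide with the road. Apply the tracking principle.

(b) Solutions reach the axis before $x=-4$ and then converge uniformly to the origin. Thus, for small $\epsilon_0$, the path is within $\delta/8$ of the origin at a fixed time, before $|y|$ reaches $w$. After that, $(x,z)$ is an $\epsilon_0$-path of the contracting field $-(x,z)$. Tracking on successive unit intervals keeps it within $\delta/4$ of zero. Finally, single steps have length $O(\epsilon_0)$. □

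A *stage* is one of the following passages in a cell.

- A road stage starts within $\delta$ of the start of a road and ends on coming within $\delta'$ of its end.
- A switch stage starts within $\delta'$ of the entrance of a switch and ends when $|y|\ge w$.
- A belt stage starts within $\delta'$ of the entrance of the belt and ends when $x\ge3$.

Consider a stage starting at iteration $n$ in a cell of level $k$, and write $\tau=\tau_n$ and $\ell=\ell_k$. It is *admissible* if the cell is matched and $\tau\le\ell^{1/3}$. It is *hot* if $\tau\ge\ell^{1/2}$, *warm* if $\tau\ge\ell^2/2$, and *cold* if $\tau\le\ell^2$. Its *window* is the next $(\log n)^4$ units of local time.

For admissible stages and large $n$, there is $c>0$ such that
$$\eta/n\le\tau\le e^{-c\sqrt{\log n}},\qquad\ell^{-1}=n^{o(1)},\qquad\Delta_i\le\eta^{-2}q^{-2k}\tau.\tag{11}$$
Indeed, either $(q/\rho)^k\le n^{1/4}$, so that $\tau\le n^{-1/4}$, or $k$ exceeds a constant multiple of $\log n$. This gives the upper bound on $\tau$. Also, $\tau\le1$ gives $k=O(\log n)$ and hence the bound on $\ell^{-1}$.

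For a warm stage, $k$ must exceed a constant multiple of $\log n$, so $\Delta_i\le n^{-c}$. Finally, since $q\rho<1$ and $\kappa<1$, a window has $O(n^\kappa\log^4n)=o(n)$ steps. Throughout it, $\tau_i/\tau=1+O(n^{-c})$.

We say that an event holds *with high probability* if, given the past at iteration $n$, its complement has probability $O(n^{-4})$, uniformly over admissible stages. To analyse a stage we let (9) run throughout the window. On the events obtained below, it agrees with the algorithm until the stage ends.

**LEMMA 3.** *Consider an admissible stage.*

*(a) With high probability, the sum of the noise terms in (9), over any interval of the window of local duration at most 1, has norm at most $\tau^{1/4}$.*

*(b) Suppose that the stage is warm. Let $\Phi$ be smooth, with $\|\nabla\Phi\|\le C$ and with second and third derivatives bounded by $C\ell^{-C}$. Put*
$$L\Phi=(\eta b-\nabla U_k)\cdot\nabla\Phi+\tau D\Phi,\qquad D=\tfrac12\operatorname{tr}(S\nabla^2).$$
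*With high probability, uniformly over the first 10 units of local time,*
$$\Phi(u_j)-\Phi(u_n)=\sum_{i=n}^{j-1}\Delta_iL\Phi(u_i)+o(1).$$

*Proof.* For (a), Azuma's inequality bounds the probability of failure by $Cn^2\exp(-c\tau^{-1/2})$, and (11) applies.

For (b), note that $\|\nabla U_k\|=O(\ell^{-17})$. Taylor's formula expresses $\Phi(u_{i+1})-\Phi(u_i)-\Delta_iL\Phi(u_i)$ as the sum of the martingale difference
$$(\Delta_i\tau_i)^{1/2}\nabla\Phi\cdot\xi_{i+1}+\Delta_i\tau_i\{\tfrac12\xi_{i+1}^{\mathsf T}\nabla^2\Phi\,\xi_{i+1}-D\Phi\}$$
and a remainder of order $\Delta_i\ell^{-C'}(\Delta_i^{1/2}+|\tau_i-\tau|)=o(\Delta_i)$. The martingale difference is $O((\Delta_i\tau)^{1/2})$, so Azuma's inequality applies again. □

By Lemma 3(a), with high probability the iterates form a $C\mu$-path of $-\nabla U$ until they meet $\mathcal K$ or the window ends. While they also avoid the support of $T_k$, they form a $C\eta$-path. Here $C$ does not depend on $\mu$, $\eta$ or $k_0$. We take $C\mu\le\epsilon_0$, so that Lemma 2 applies. This settles the road stages.

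### 5.2 The switches

**LEMMA 4.** *With high probability, an admissible switch stage ends inside its window, within $\delta$ of an exit, and obeys the following rules.*

*(a) A comparator is left by the positive exit if $b_y-t\ge1/(2q)$, and by the negative exit if $b_y-t\le-1/(2q)$.*

*(b) The thermometer is left by the positive exit if the stage is hot, and by the negative exit if it is cold.*

*Proof. Exit time.* By Lemma 2(b), from local time $T$ until the exit,
$$y_{i+1}-y_*=(1+\Delta_i)(y_i-y_*)+(\Delta_i\tau_i)^{1/2}\xi^y_{i+1}.$$
Here $y_*=-\eta(b_y-t)$, with $t=0$ for the thermometer. Continue this recursion to the end of the window, and divide it into blocks of local duration about $3\log n$.

Over one block, $y-y_*$ changes from some value $y'$ to $\Pi\,(y'+\Sigma)$. Here $\Pi=\prod(1+\Delta_i)\ge n$, and $\Sigma$ is a sum of independent centred terms bounded by $2\tau^{1/2}$. The first unit of time gives $\operatorname{Var}\Sigma\ge c\tau$. Consequently
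$$E(y'+\Sigma)^4\le C\{E(y'+\Sigma)^2\}^2.$$
By the Paley–Zygmund inequality, $|y'+\Sigma|\ge(c\tau)^{1/2}/2$ with probability bounded below, whatever $y'$ is. Since $n\tau^{1/2}\to\infty$, this forces $|y|\ge w$. The window contains more than $(\log n)^2$ blocks, which proves the first assertion.

*Comparators.* Suppose that $b_y-t\ge1/(2q)$; the other case is symmetric. Near the comparator, the iterates form an $o(1)$-path of the field $\eta b-\nabla(U+\eta A)$. These fields form a compact family that does not depend on $k$. Their solutions, finely sampled, satisfy Lemma 2(b), and
$$\dot y=\eta(b_y-t)-(1+\beta)\psi(x+5)|y|^\beta\operatorname{sgn}y+\chi(x)y.$$
While $x\le-4$ we have $0<\dot x\le7$. If also $y<0$, then $|y|^{1-\beta}$ decreases at rate at least $(1-\beta^2)\psi(x+5)$. Moreover, $\dot y>0$ at $y=0$.

By (6), it follows that $y\ge0$ when $x=-4$. Afterwards $\dot y\ge\eta/(2q)$. So $y$ stays above $-\delta'$ and passes $w$ in bounded time. The tracking principle gives (a).

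*The thermometer.* Let $i_1$ and $i_2$ be the first iterations with $x\ge-4$ and $x\ge-2$, respectively. Before $i_1$ the iterates form a $C\eta$-path of $-\nabla U$. By (6) and tracking, $|y_{i_1}|\le\mu m/8$ when $\eta$ is small given $\mu$. Next,
$$y_{i_2}-y_{i_1}=\mu\sum_{i=i_1}^{i_2-1}\Delta_i\{\varphi(x_i)+2\zeta(x_i)\sin(y_i/\ell)\}+O(\eta)+o(1).\tag{12}$$
On this stretch, $x_i$ tracks $\dot x=-x$ with an error that tends to zero with $\mu$. So sums of $\Delta_i\varphi(x_i)$ and $\Delta_i\zeta(x_i)$ are as close as we wish to the corresponding integrals in (7).

If the stage is hot, apply Lemma 3(b) to
$$\Phi=\frac{2\ell^2}{\tau S_{yy}}\,\zeta(x)\sin(y/\ell).$$
Both $\Phi$ and $\nabla\Phi$ are $O(\ell^{1/2})$, and $L\Phi=-\zeta(x)\sin(y/\ell)+O(\ell^{1/2})$ near the thermometer. Hence the sine terms in (12) sum to $O(\ell^{1/2})+o(1)$. By (7), $y_{i_2}\ge\mu m/4$.

If the stage is cold, consider the stretch between the first passages of $x$ over the two ends of $I$. There $\zeta(x_i)=1$. Each period of $\sin(y/\ell)$ contains an interval of length $\ell$ on which the sine is at most $-3/4$. On such an interval the drift of $y$ is at most $\eta-\mu/2\le-\mu/4$.

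The steps of $y$ are $O(\tau)=o(\ell)$. An upward crossing of such an interval therefore requires a noise sum of at least $\ell/2+\mu t'/4$ over some range of iterations, where $t'$ is the local duration of the range. For a given range, Hoeffding's inequality bounds the probability of this by
$$\exp\Big\{-\frac{(\ell/2+\mu t'/4)^2}{8\tau t'}\Big\}\le\exp\Big(-\frac{\mu\ell}{16\tau}\Big)\le\exp\Big(-\frac{\mu}{16\tau^{1/2}}\Big).$$
There are at most $n^2$ ranges. So, with high probability, $y$ rises by at most $8\ell$ on this stretch. By (7), the rest of (12) contributes at most $-\mu m/2$, up to an arbitrarily small multiple of $\mu$. Thus $y_{i_2}\le-\mu m/4$.

After $i_2$, the iterates again form a $C\eta$-path of $-\nabla U$, whose solutions satisfy $\dot y=\chi(x)y$. If $|y|\ge\mu m/4$ initially, then $|y|$ does not decrease, and it passes $w$ within a time bounded in terms of $\mu$. Tracking, with $\eta$ small given $\mu$, proves (b). □

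### 5.3 The belt

**LEMMA 5.** *With high probability, a warm admissible belt stage stays within $2\delta$ of the belt and ends within local time 10, at distance at most $\delta$ from the exit.*

*Proof.* We use a perturbed test function (see Kushner and Yin, 2003). Let $\langle\cdot\rangle$ denote the mean of a periodic function. Since $S\succeq c_0I$, the operator $D$ is invertible on trigonometric polynomials of mean zero. Put $\vartheta_j=r_j\cdot u$ and $Q_j=r_j^{\mathsf T}Sr_j/2$, and define
$$\Phi_1=D^{-1}\nabla g=-\sum_j\frac{r_j}{Q_j}\cos\vartheta_j.$$
The function
$$(\nabla g\cdot\nabla)\Phi_1=\sum_{i,j}(r_i\cdot r_j)\frac{r_j}{Q_j}\cos\vartheta_i\sin\vartheta_j$$
is odd, so it has mean zero. We may therefore define
$$\Phi_2=D^{-1}(\nabla g\cdot\nabla)\Phi_1,\qquad\nu=-\langle(\nabla g\cdot\nabla)\Phi_2\rangle,\qquad\Phi_3=D^{-1}\{(\nabla g\cdot\nabla)\Phi_2+\nu\}.$$
Integration by parts gives
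$$\nu=\big\langle(D^{-1}\operatorname{div}\nabla g)\,(\nabla g\cdot\nabla)\Phi_1\big\rangle,\qquad D^{-1}\operatorname{div}\nabla g=\sum_l\frac{\|r_l\|^2}{Q_l}\sin\vartheta_l.$$
Since $r_1+r_2+r_3=0$, the mean of $\cos\vartheta_i\sin\vartheta_j\sin\vartheta_l$ is $-1/4$ for distinct $i,j,l$. It is zero otherwise. Using $r_1\cdot r_2=0$ and $r_1\cdot r_3=r_2\cdot r_3=-2$, we obtain
$$\nu=\frac{r_1+r_2}{Q_1Q_2}+\frac{r_3}{Q_1Q_3}+\frac{r_3}{Q_2Q_3}=\frac{2(S_{11}-S_{22})}{Q_1Q_2Q_3}\,e_1.\tag{13}$$
By (4), the coefficient of $e_1$ is bounded below by a positive constant. In particular, the direction of $\nu$ is the same for all our samples.

Put $\lambda=\ell^{25}$ and $\sigma(u)=\ell^8\omega(u)/\tau$, so that $P_k=\tau\sigma(u)g(u/\lambda)$. As the stage is warm, $\sigma$ and its derivatives are $O(\ell^6)$. Let
$$\Phi(u)=u+\lambda\sum_{j=1}^3\sigma(u)^j\Phi_j(u/\lambda).$$
Its components satisfy the hypotheses of Lemma 3(b), and $\Phi(u)-u=O(\ell)$. The terms of $L\Phi$ carrying the factor $1/\lambda$ are
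$$\frac\tau\lambda\Big\{-\sigma\nabla g+\sum_{j=1}^3\sigma^jD\Phi_j-\sum_{j=1}^3\sigma^{j+1}(\nabla g\cdot\nabla)\Phi_j\Big\}=\frac\tau\lambda\{\sigma^3\nu+O(\sigma^4)\}.$$
Near the belt, the other terms equal $\eta b-G'(x)e_1+O(\ell^6)$. Since $\tau\sigma^4/\lambda\le\ell^7/\tau^3\le8\ell$, we conclude that
$$L\Phi=\eta b-G'(x)e_1+\frac{\omega^3}{\ell\tau^2}\,\nu+O(\ell).\tag{14}$$

Consider the region $-\delta\le x<3$, $\|Y\|\le\delta/2$. At each of its points, either $G'=-1$ or $\omega=1$. Hence, for small $\eta$ and large $k_0$, the first component of (14) is at least $1/2$ there. The other components are $O(\eta+\ell)$.

Apply Lemma 3(b) up to the first exit from this region. After local time $t'\le10$, the coordinate $x$ has increased by at least $t'/2-O(\ell)-o(1)$, while $Y$ has changed by $O(\eta+\ell)+o(1)$. The stage starts within $\delta/4$ of the entrance, and its steps are $o(1)$. So it leaves through $x=3$ before time 10, within $\delta$ of the exit. □

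### 5.4 Proof of Theorem 2

Let $B$ be the closed ball of radius $\delta$ about $-Re_1$. On the concentric ball of radius $2\delta$ we have $h=\bar X+e_1/\eta\ne0$. Thus $d(B,E_*)\ge\delta$.

Start in $B$ at iteration $n_0$. This begins a road stage at level 0, which is admissible for large $n_0$. Call a stage *successful* if it has the properties stated in Lemma 2(a), Lemmas 2(b) and 4, or Lemma 5, as appropriate. We check that, as long as all stages succeed, each is followed by another to which these lemmas apply.

*Within a cell.* The end of one stage is a permitted start for the next. Admissibility persists because the temperature decreases. The belt is reached only after a thermometer stage that was not cold, followed by one road stage. In that time the temperature changes by a factor $1-o(1)$, so the belt stage is warm.

*Entering a child.* A point within $\delta'$ of $s-\rho Re_1$ is within $\delta$ of $-Re_1$ in the coordinates of the child. Suppose that the child lies in lane $j$. By Lemma 4(a), the bisection search errs by at most $1/(2q)$ in each coordinate. Hence $\|b-a_j\|_\infty\le1/q$, and the child is matched.

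The parent's thermometer stage was not hot. So the temperature in the child is at most $(q/\rho)\ell_k^{1/2}$. For large $k_0$, this is at most $\ell_{k+1}^{1/3}$ for every $k$, and the child's stages are admissible.

*Leaving a cell.* At level $k\ge1$, a point within $\delta'$ of $Re_1$ is within $\delta$ of $s+\rho Re_1$ in the parent's coordinates. It starts an admissible road stage there. At level 0 it starts the return road, which ends in $B$.

At most one stage starts at each iteration $n$. For $n\ge n_1$, its conditional probability of failure is at most $n^{-3}$. Thus all stages succeed with probability at least $1-1/n_0$.

On this event it remains to rule out an endless descent into smaller cells. Suppose that a circuit starts from $B$ at iteration $n$ and is unfinished at iteration $2n$. Every stage begun in between has temperature at most 1, so its level satisfies
$$(q/\rho)^k\le(2n)^\kappa/\eta.$$
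One circuit visits at most $M^k$ cells of level $k$, with a bounded number of stages in each. By (10), each such stage contributes at most $(q\rho)^k(\log2n)^4$ to $\sum\gamma_i$. Since $Mq\rho\le3q^2$, summation over the possible levels gives
$$\sum_{i=n}^{2n-1}\gamma_i\le C(\log n)^4\,n^{\kappa\log(3q^2)/\log(q/\rho)}.$$
By (5), the right side is $o(n^{1-\kappa})$, whereas the left side is at least $n^{1-\kappa}/2$. This is impossible for large $n_1$. Hence every circuit is completed, and $\theta_n\in B$ infinitely often. □

## 6 Applications

### 6.1 Independent observations

**COROLLARY 1.** *Let $d\ge2$, $1/2<\kappa<1$ and $0<\alpha<\alpha_*$. Let $X_1,X_2,\ldots$ be independent with a common bounded density on the unit ball, whose covariance is not a multiple of the identity. There is an estimating function satisfying C1 and C2 for which, almost surely, the non-convergence in Theorem 2 occurs for all large $N$.*

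*Proof.* Choose orthonormal coordinates in which the first population variance exceeds the second. The population covariance is positive definite. By the strong law of large numbers, (4) eventually holds for a suitable non-random $c_0$. □

The example satisfies conditions B1 and B2 of Zhang and Liang (2008), and their exceptional set $\Theta_0$ is empty. Their Theorem 1 therefore does not hold as stated. The last step of its proof passes from solutions of the limiting differential equation to the iterates, and this step needs an additional assumption, such as the weak Sard condition.

### 6.2 Sard's theorem under linear perturbation

**COROLLARY 2.** *Let $d\ge2$. If $V$ is locally $C^{1,\alpha}$ with $\alpha>(d-1)/(d+1)$, the critical values of $V(\theta)-a\cdot\theta$ form a null set for almost every $a$. If $0<\alpha<(d-1)/(d+1)$, there is a locally $C^{1,\alpha}$ function $V$ for which they contain an interval for every $a$ with $\|a\|\le1/2$.*

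*Proof.* The first statement follows from the proof of Theorem 1(i), with one Gaussian observation in (3).

For the second, choose $\kappa$ so close to $1/2$ that $\alpha<\alpha_*$, and put $c_0=1/(16d)$. The $2d$ points $a\pm e_1/2$ and $a\pm e_j/4$, $j\ge2$, have mean $a$ and satisfy (4). If the critical values had empty interior, (D) would contradict Theorem 2. □

## 7 Discussion

For gains $n^{-\kappa}$ with $1/2<\kappa<1$, the Lipschitz condition can be weakened, for almost every sample under C2, to any Hölder exponent above $\alpha_*$. In general it cannot be weakened to any exponent below $\alpha_*$. The two terms of $\alpha_*$ reflect two constraints on the example. There must be enough space for a separate ascent for every value of the sample mean, and enough time to complete the ascent before the noise decays. The first constraint is the binding one when $\kappa\le d/(2d-1)$.

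We have not settled the boundary case $\alpha=\alpha_*$. Theorem 2 concerns runs started in a particular ball with a small initial gain. It does not cover isotropic covariance, for which the drift (13) vanishes. It also gives no counterexample for $\kappa=1$, the rate that Zhang and Liang (2008) use in their mixture application. For that rate, every positive Hölder exponent suffices.

## References

Bates, S. M. (1993), Toward a precise smoothness hypothesis in Sard's theorem, *Proceedings of the American Mathematical Society* **117**, 279–283.

Chaudhari, P. and S. Soatto (2018), Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks, in: *International Conference on Learning Representations*.

Chen, H. F. (2002), *Stochastic approximation and its applications*, Kluwer Academic Publishers, Dordrecht.

Daniilidis, A. and D. Drusvyatskiy (2020), Pathological subgradient dynamics, *SIAM Journal on Optimization* **30**, 1327–1338.

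Davis, D., D. Drusvyatskiy, S. Kakade and J. D. Lee (2020), Stochastic subgradient method converges on tame functions, *Foundations of Computational Mathematics* **20**, 119–154. Theorem numbering as in arXiv:1804.07795.

Kushner, H. J. and G. Yin (2003), *Stochastic approximation and recursive algorithms and applications*, Springer, New York.

Lei, Y., T. Hu, G. Li and K. Tang (2020), Stochastic gradient descent for nonconvex learning without bounded gradient assumptions, *IEEE Transactions on Neural Networks and Learning Systems* **31**, 4394–4400.

Norton, A. (1986), A critical set with nonnull image has large Hausdorff dimension, *Transactions of the American Mathematical Society* **296**, 367–376.

Patel, V., S. Zhang and B. Tian (2022), Global convergence and stability of stochastic gradient descent, *Advances in Neural Information Processing Systems* **35**.

Reimann, P. (2002), Brownian motors: noisy transport far from equilibrium, *Physics Reports* **361**, 57–265.

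Ríos-Zertuche, R. (2022), Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, *Mathematics of Operations Research* **47**, 3184–3206.

Robbins, H. and S. Monro (1951), A stochastic approximation method, *Annals of Mathematical Statistics* **22**, 400–407.

Whitney, H. (1935), A function not constant on a connected set of critical points, *Duke Mathematical Journal* **1**, 514–517.

Zhang, J. and F. Liang (2008), Convergence of stochastic approximation algorithms under irregular conditions, *Statistica Neerlandica* **62**, 393–403.
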